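\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoremintro}{Theorem}
\newcommand{\lp}{\mathbf{LP}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Graph Clustering Relaxation Can Have $2^{\Theta(n^2)}$ Parameter Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear programming relaxation of the LambdaPrime clustering objective can be solved in polynomial time at any one value of its resolution parameter~$\lambda$. Gan, Gleich, Veldt, Wirth and Zhang asked whether polynomially many LP solutions suffice for all values of~$\lambda$, as is true for the integer problem. We show that they do not, and that the worst-case number on $n$ nodes is $2^{\Theta(n^2)}$. The relaxation can therefore pass through more optimal solutions than the graph has clusterings. The lower bound holds for connected, regular, unweighted graphs, within an exponentially short interval next to any fixed rational~$\lambda$. It applies equally to the standard relaxations of LambdaCC and modularity. We also prove that it is NP-complete to decide whether the relaxation ever separates two given nodes as $\lambda$ ranges over a given interval. Both results come from a construction that makes every optimal solution evaluate a circuit with $\Theta(n^2)$ gates, on an input controlled by~$\lambda$.
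\end{abstract}

\section{Introduction}
A graph usually has meaningful clusterings at several scales, and most clustering objectives select a scale through a resolution parameter. The right value is rarely known in advance. One would like to compute the solutions for all values, and to see which features of them persist. For the linear programming relaxation that underlies many approximation algorithms in this area, we determine how many solutions this can take. We also show that testing persistence is computationally hard.

\subsection{Parametric Graph Clustering}
Given a graph $G=(V,E)$ and $\lambda\in(0,1)$, the LambdaPrime objective~\cite{gan} charges $1$ for each edge between clusters and $\lambda$ for each pair of nodes in a common cluster. It is a weighted case of Correlation Clustering~\cite{bbc}, and has the same optimal solutions as LambdaCC~\cite{vgw} and the constant Potts model~\cite{traag}. Its degree-weighted version is equivalent to modularity with a resolution parameter. The standard relaxation of all these objectives replaces a clustering by distances in $[0,1]$ that obey the triangle inequality~\cite{ak,cgw}. The optimal value is concave and piecewise linear in $\lambda$, and the points where its slope changes are called \emph{breakpoints}.

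\subsection{Solving the Relaxation in All Parameter Regimes}
Gan et al.~\cite{gan} proved that $|E|$ clusterings suffice to solve the integer problem for every $\lambda$, although these clusterings are NP-hard to find. For the relaxation, where each solution is easy to find, they showed that $O(\eps^{-1}\log n)$ solutions give a $(1+\eps)$-approximation for every $\lambda$. They left open whether the number of breakpoints of the relaxation is polynomial~\cite[Section~2.3]{gan}. A positive answer would allow the entire solution path, of the kind traced by Nowozin and Jegelka~\cite{nj}, to be computed in polynomial time.

General parametric LPs can have exponentially many breakpoints~\cite{murty}, but the classical examples choose their constraints or costs for this purpose. Here the feasible region depends only on $n$, each cost is $1-\lambda$ or $-\lambda$, and the parameter acts identically on every variable. Only the graph can be chosen. We know of no earlier superpolynomial lower bound in this setting.

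\subsection{Overview of Contributions}
\paragraph*{The Number of Breakpoints}
Our main result answers the question of Gan et al., with a bound that is tight up to the constant in the exponent.
\begin{theoremintro}
(Theorems~\ref{thm:upper}, \ref{thm:main} and~\ref{thm:regular}.) On $n$ nodes, the LambdaPrime relaxation has at most $2^{O(n^2)}$ breakpoints. For every fixed rational $\lambda_0\in(0,1)$, there are connected regular unweighted graphs on which it has $2^{\Omega(n^2)}$ breakpoints in $[\lambda_0,\lambda_0+2^{-\Omega(n)}]$.
\end{theoremintro}
A graph has only $2^{O(n\log n)}$ clusterings. On these graphs it is thus asymptotically faster to solve the integer problem for all $\lambda$ by exhaustive search than to write down the solutions of its relaxation. The theorem also rules out $(1+\eps)$-approximating families of size polynomial in $n$ and $\log(1/\eps)$ (Corollary~\ref{cor:eps}). The worst case for LambdaCC and modularity is likewise $2^{\Theta(n^2)}$ (Appendix~\ref{app}).

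\paragraph*{Hardness of Testing Stability}
One might hope to answer simple questions about a long solution path without listing it. Our second result shows that this is hard even for a single pair of nodes.
\begin{theoremintro}
(Section~\ref{sec:hard}, Theorem~\ref{thm:hard}.) Given an unweighted graph, two nodes and an interval of values of $\lambda$, it is NP-complete to decide whether, for some $\lambda$ in the interval, an optimal LP solution puts the two nodes at positive distance.
\end{theoremintro}
For a single value of $\lambda$, the same question can be decided by linear programming.

\section{The LambdaPrime Relaxation}
All input graphs are simple and unweighted. Write $n=|V|$, $N=\binom n2$ and $a^+=\max(a,0)$. The relaxation is
\begin{equation}\label{eq:lp}
\begin{array}{lll}
\lp(\lambda)=\min & \sum_{ij\in E}x_{ij}+\lambda\sum_{i<j}(1-x_{ij})\\[2pt]
\text{subject to} & x_{ij}\le x_{il}+x_{jl} & \text{for all } i,j,l,\\
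& 0\le x_{ij}\le 1 & \text{for all } i,j.
\end{array}
\end{equation}
A solution that is optimal at an interior point of a linear piece of $\lp$ is optimal on exactly that closed piece. Hence the number of pieces is the size of a smallest family containing an optimal solution for every $\lambda$. We will count breakpoints through the following observation.

\begin{lemma}\label{lem:path}
Suppose $\lp$ has $B$ breakpoints in $(\lambda',\lambda'')$. Then a polygonal path with $B$ segments leads from a solution optimal at $\lambda'$ to a solution optimal at $\lambda''$, and each of its points is optimal for some $\lambda\in[\lambda',\lambda'']$.
\end{lemma}
\begin{proof}
Choose an optimal solution for each piece and join consecutive choices. Both ends of a segment are optimal at the breakpoint between their pieces, so the whole segment is.
\end{proof}

The upper bound is a standard determinant estimate.

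\begin{theorem}\label{thm:upper}
The function $\lp$ has at most $(N+1)3^N$ linear pieces.
\end{theorem}
\begin{proof}
Every constraint row has Euclidean norm at most $\sqrt3$. By Cramer's rule and Hadamard's inequality, the coordinates of a vertex of the feasible region have a common denominator $d\le 3^{N/2}$. Each piece therefore has the form $(a+\lambda b)/d$, with integers $0\le a,b\le Nd$. Distinct pieces have distinct intercepts $a/d$, since the steeper of two lines with equal intercepts is never optimal for $\lambda>0$. There are at most $(N+1)3^N$ such fractions.
\end{proof}

\section{Encoding a Circuit in Triangle Inequalities}\label{sec:circuit}
\subsection{Overview of Proof}
We start with a circuit that iterates the map $r\mapsto|2r-1|$ about $k^2$ times, so that its output changes sign $2^{\Omega(k^2)}$ times as the ratio of its two inputs varies. We store each circuit value as a signed sum of distances around a hexagon, and implement the gates by triangulated tori. This takes $\Theta(k^2)$ vertices. We then identify vertices until only $O(k)$ remain. The identification creates many unwanted triangles, and a quadratic perturbation of the distances makes all of them slack.

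Section~\ref{sec:lower} turns this structure into an unweighted graph. Three large cliques cancel the costs of the unused pairs. Two still larger cliques make a small increase in $\lambda$ act mainly on one input of the circuit. Finally, we show that every optimal solution evaluates the circuit exactly.

Throughout, $k$ is a sufficiently large integer, and
\[
L=k^2-1,\quad D=100,\quad \tau=10^{-3},\quad \gamma=10^{-4},\quad \beta=10^{-9},\quad \alpha=D^{-(k+1)},\quad \kappa=10^{-3}k^{-2}.
\]

\subsection{The Circuit}
A \emph{form} is a nonnegative linear combination of earlier variables. A \emph{gate} is a variable whose intended value is minus the maximum of one or two forms. Our circuit has variables $f_i,g_i,c_i,\bar c_i$ at each \emph{level} $i=0,\dots,L$. The inputs are $f_0$ and $c_0$, and we write $t=-f_0$ and $c=c_0$. The gates are $g_0=-f_0$, $\bar c_0=-c_0$, and
\begin{align*}
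f_{i+1}&=-\frac{g_i}{D}, & g_{i+1}&=-\frac{f_i}{D}, & c_{i+1}&=-\frac{\bar c_i}{D}, & \bar c_{i+1}&=-\frac{c_i}{D} && (i<k),\\
f_{i+1}&=-\frac{\max(2f_i,2g_i)}{D}, & g_{i+1}&=-\frac{f_i+g_i+\gamma c_i}{D}, & c_{i+1}&=-\frac{\bar c_i}{2D}, & \bar c_{i+1}&=-\frac{c_i}{2D} && (i\ge k).
\end{align*}
There is one more gate, $\hat c=-2\gamma\bar c_k/D$, at level $k+1$. The first $k$ levels only scale the inputs down.

The circuit is \emph{contracting} in the following sense. Fix a gate, take its largest coefficient in the forms of each later gate, and add these numbers. The sum is at most $1/4$.

For each gate $z_j$ and each of its forms, multiply the expression ``$z_j$ plus the form'' by an integer to clear denominators. We use $2$ at level $0$, $D$ at levels $1,\dots,k$, and $2D/\gamma$ afterwards. The coefficient vectors so obtained are rows $1,2,\dots$ of a matrix $A$. We add a row $0$ with $(A\bz)_0=f_0$. The entries of $A$ are nonnegative integers, and its row sums are $O(1)$. For an arbitrary assignment $\bz$ to the variables, define
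\[
\Phi(\bz)=\sum_{i\ge1}(A\bz)_i^+-\sum_j z_j .
\]
Let $\bz^\circ$ be the correct evaluation of the circuit on the inputs of $\bz$, and put $F(t,c)=\Phi(\bz^\circ)=-\sum_jz_j^\circ$.

\begin{lemma}\label{lem:sharp}
Every $\bz$ satisfies $\Phi(\bz)\ge F(t,c)+\frac12\|\bz-\bz^\circ\|_1$.
\end{lemma}
\begin{proof}
For each gate $j$, let $e_j=z_j-z_j^\circ$, and let $\nu_j$ be $z_j$ plus the maximum of its forms at $\bz$. Then $\nu_j-e_j$ is the change in that maximum between $\bz^\circ$ and $\bz$. Contraction gives $\|\nu-e\|_1\le\|e\|_1/4$. Each multiplier is at least $2$, so
\[
\Phi(\bz)-\Phi(\bz^\circ)\ge\sum_j(2\nu_j^+-e_j)=\|\nu\|_1+\sum_j(\nu_j-e_j)\ge\|e\|_1-2\|\nu-e\|_1\ge\tfrac12\|e\|_1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:circuit}
For all real $t$ and $c$,
\begin{equation}\label{eq:F}
\bigl|F(t,c)-\alpha(2|t|-\gamma c)\bigr|\le\tfrac1{10}\alpha\,(2|t|+\gamma|c|).
\end{equation}
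If $c>0$, put $r_k=|t|/(\gamma c)$ and $r_{i+1}=|2r_i-1|$. In the correct evaluation, $Q_i=g_i-f_i$ then has the sign of $2r_{i-1}-1$ for every $i>k$.
\end{lemma}
\begin{proof}
Let $S_i=f_i+g_i$. We have $\bar c_i=-c_i$ for all $i$, and $S_i=0$ for $i\le k$. Also $Q_k=2tD^{-k}$ and $c_k=cD^{-k}$. For $i\ge k$, the identity $\max(2f_i,2g_i)=S_i+|Q_i|$ gives
\[
Q_{i+1}=\frac{|Q_i|-\gamma c_i}{D},\qquad S_{i+1}=-\frac{2S_i+|Q_i|+\gamma c_i}{D},\qquad c_{i+1}=\frac{c_i}{2D}.
\]
If $c>0$, induction yields $|Q_i|/(2\gamma c_i)=r_i$, and the claim about signs follows. Next,
\[
F=-\hat c-\sum_{i>k}S_i=\alpha(2|t|-\gamma c)-\sum_{i\ge k+2}S_i.
\]
The numbers $m_i=|S_i|+|Q_i|+\gamma|c_i|$ satisfy $m_{i+1}\le 3m_i/D$ for $i\ge k$, and $m_k/D=\alpha(2|t|+\gamma|c|)$. Thus $\sum_{i\ge k+2}|S_i|\le 0.093\,m_k/D$.
\end{proof}

\subsection{Hexagons and Tori}
Let $m$ be a large constant multiple of $3$. The \emph{torus} is the graph on $\mathbb Z_m^2$ in which $(i,j)$ is adjacent to $(i,j)\pm(1,0)$, $(i,j)\pm(0,1)$ and $(i,j)\pm(1,-1)$. It is properly colored by $\chi(i,j)=(i-j)\bmod 3$. Its triangles are the \emph{black faces} $\{(i,j),(i+1,j),(i,j+1)\}$ and the \emph{white faces} $\{(i+1,j),(i,j+1),(i+1,j+1)\}$. Every edge lies in one face of each kind.

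Deleting the three edges of a black face destroys that face and three white faces. This leaves a \emph{hole} bounded by a chordless hexagon, with colors $0,1,2,0,1,2$ in cyclic order. Each edge of the hexagon lies in just one surviving face, which is black.

We now build a graph $K$. For each variable $j$, take a hexagon $H_j$ colored in this way. For each row $i\ge0$ of $A$, take a torus $T_i$ with $\sum_jA_{ij}$ holes, at pairwise distance at least $4$. Glue $A_{ij}$ of its holes onto $H_j$, preserving colors. Vertices and edges on no hexagon are called \emph{inner}, and from now on ``face'' means a surviving face. We need three facts about $K$.
\begin{itemize}
\item $K$ is simple, and its only triangles are the faces. Indeed, no inner edge joins two hexagon vertices, so every triangle has an inner vertex. A new triangle or a double edge would then require two holes of one torus at distance at most $3$.
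\item The faces of each $T_i$ are connected to one another across inner edges. A walk through a hole can be rerouted along the faces that touch the hole.
\item Give the vertices of $H_j$ the level of variable $j$, and the inner vertices of $T_i$ the level of its gate (level $0$ for $T_0$). Then each level has $O(1)$ vertices, and the levels of adjacent vertices differ by at most $1$.
\end{itemize}

Let $\by$ assign real numbers to the edges of $K$. Let $\sigma_\Delta$ be the sum of $\by$ around a face $\Delta$, and put $z_j(\by)=-\sum_{e\in H_j}y_e$. Let $W_i$ and $B_i$ be the sums of $\sigma_\Delta$ over the white and the black faces of $T_i$, and let $\mu_i=\min(W_i,B_i)$. Then $W_i$ is the sum of $\by$ over the inner edges of $T_i$, and
\begin{equation}\label{eq:WB}
W_i-B_i=(A\bz)_i .
\end{equation}
It follows that $W_i=(A\bz)_i^++\mu_i$, and hence
\begin{equation}\label{eq:Y}
\sum_e y_e=\Phi(\bz)+W_0+\sum_{i\ge1}\mu_i .
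\end{equation}
The next lemma shows that~\eqref{eq:WB} is the only relation among face sums and hexagon sums.

\begin{lemma}\label{lem:update}
Let $\bz=\bz(\by)$, let $\bz'$ be arbitrary, and put $\rho_i=\sum_jA_{ij}|z'_j-z_j|$.
\begin{enumerate}
\item[(a)] Suppose face values $\sigma'$ satisfy $W_i'-B_i'=(A\bz')_i$ for all $i$. Then some $\by'$ has face sums $\sigma'$ and $\bz(\by')=\bz'$. It differs from $\by$ by $|z_j'-z_j|/6$ on each edge of $H_j$, and by at most $\rho_i+\sum_{\Delta\in T_i}|\sigma'_\Delta-\sigma_\Delta|$ on each inner edge of $T_i$.
\item[(b)] If $\sigma\ge0$, one can choose such $\sigma'\ge0$ so that every $\mu_i$ is unchanged and each inner edge of $T_i$ changes by at most $2\rho_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Subtract $(z_j'-z_j)/6$ from each edge of $H_j$. Each face of $T_i$ now demands a certain total change on its inner edges. The absolute values of the demands sum to at most the stated bound. By~\eqref{eq:WB}, the black and white demands have equal totals. Take a spanning tree of the bipartite graph in which faces are joined across inner edges, and meet the demands from the leaves inward. Equality of the totals ensures that the last demand is also met. The change on a tree edge is a signed sum of the demands on one side of it.

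(b) Set $W_i'=\mu_i+(A\bz')_i^+$ and $B_i'=\mu_i+(-A\bz')_i^+$. Then $|W_i'-W_i|+|B_i'-B_i|\le\rho_i$. To lower a total, scale down its face values. To raise it, add to any one face of that kind.
\end{proof}

\subsection{Folding onto $O(k)$ Vertices}
Call an edge \emph{long} if its ends have colors $0$ and $2$, and \emph{short} otherwise. Every triangle of a graph properly colored by $\{0,1,2\}$ has two short edges and one long edge. For a function $\phi$ on the vertices of $K$, the \emph{offset} of an edge $uv$ with $\chi(u)<\chi(v)$ is $\phi_{uv}=\phi(v)-\phi(u)$.

\begin{lemma}\label{lem:fold}
One can identify equally colored vertices of $K$, all of level greater than $k$, to obtain a graph $K'$ with $O(k)$ vertices in which distinct edges of $K$ remain distinct. Call a triangle of $K'$ \emph{false} if it is not the image of a face. The edges of a false triangle have all their ends at levels at least $k$. Moreover, there is a function $\phi$ with all offsets at most $9k^2$ in absolute value, such that in each false triangle the sum of the two short offsets exceeds the long offset by at least $4$.
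\end{lemma}
\begin{proof}
Let $(\xi_\ell,\eta_\ell)$, for $\ell=0,\dots,L$, be a Hamiltonian path of the grid $\{0,\dots,k-1\}^2$. For a vertex $v$ of level $\ell$, write $(\xi_v,\eta_v)=(\xi_\ell,\eta_\ell)$ and set
\[
\pi(v)=\xi_v+\chi(v)\eta_v,\qquad \phi(v)=\chi(v)\eta_v^2+\sum_{i<\ell}2\eta_i(\xi_{i+1}-\xi_i).
\]
Number the vertices within each level. Identify vertices of level greater than $k$ when they have the same number and agree in $\chi$, $\pi$ and $\eta\bmod 10$. Since $0\le\pi<3k$, this leaves $O(k)$ vertices.

Consider an edge $uv$ with $d=\chi(v)-\chi(u)\in\{1,2\}$, and define its \emph{slope} to be $(\pi(v)-\pi(u))/d$. At most one of $\xi_v-\xi_u$ and $\eta_v-\eta_u$ is nonzero, and then it is $\pm1$. With $\delta=\xi_v-\xi_u+\chi(v)(\eta_v-\eta_u)$, we have $|\delta|\le2$ and
\[
\pi(v)-\pi(u)=d\eta_u+\delta,\qquad \phi_{uv}=d\eta_u^2+2\eta_u\delta+\chi(v)(\eta_v-\eta_u)^2.
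\]
Therefore
\begin{equation}\label{eq:offset}
\phi_{uv}-d\cdot(\text{slope})^2=\chi(v)(\eta_v-\eta_u)^2-\delta^2/d\in[-2,0],
\end{equation}
which gives $|\phi_{uv}|\le9k^2$. Also, both $\eta_u$ and $\eta_v$ are within $3$ of the slope.

Suppose two edges have slopes within $3$ of each other, and an end of one is identified with an end of the other. These ends have values of $\eta$ that differ by at most $9$, and hence are equal. They then have the same $\xi$ and the same level, so they were already the same vertex of $K$. In particular, edges with the same image have the same slope, and so are equal.

In a triangle of $K'$, the short edges have integer slopes $X$ and $X'$, and the long edge has slope $(X+X')/2$. If $|X-X'|\le3$, the three edges form a triangle of $K$, which is a face. Otherwise, by~\eqref{eq:offset}, the short offsets minus the long offset total at least
\[
X^2+X'^2-\tfrac12(X+X')^2-4=\tfrac12(X-X')^2-4\ge4 .
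\]
Finally, two edges of a false triangle meet only through an identification. Each has an end of level greater than $k$, so their other ends have level at least $k$. Each end of the third edge equals one of these other ends, or is identified with it and has level greater than $k$.
\end{proof}

\section{Lower Bounds on Unweighted Graphs}\label{sec:lower}
Fix $\lambda_0=p/q\in(0,1)$, with $p$ and $q$ positive integers. Hidden constants may now depend on $p$ and $q$.

\subsection{The Graph}
Mark a black face $\{a,b,a'\}$ of $T_0$ whose vertices are all inner, with $\chi(b)=1$. The \emph{points} of our construction are the vertices of $K'$, three \emph{hubs} $h_1,h_2,h_3$, and one further point $o$. The points $h_1,h_2,h_3,b,o$ are \emph{heavy}, and the rest are \emph{light}. Edges of $K'$ are \emph{main pairs}. All other pairs of light points are \emph{idle}.

Order the points with the light ones first, followed by $h_1,h_2,h_3,b,o$. In the graph $G$, each point $v$ becomes a clique of $s_v$ nodes. A light point has $s_v=pq$ if its color is $1$, and $s_v=(q-p)q$ otherwise. For a heavy point, $s_v$ is $\Lambda=2q/\beta$ times the total size of all earlier cliques. Thus $G$ has $O(k)$ nodes, and each $s_v$ is a multiple of $q$. The \emph{weight} $\omega_{uv}$ of a pair of points is the number of edges between their cliques minus $\lambda_0s_us_v$.

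Two light cliques are completely joined if they form a short main pair or an idle pair with colors $\{0,2\}$. Otherwise they have no edges between them. Short and long main pairs of light points then have weights $\omega$ and $-\omega$, where $\omega=pq(q-p)^2$.

To specify the remaining weights, let $\bx$ be a vector of distances between points. We call $\bx$ \emph{feasible} if it satisfies the constraints of~\eqref{eq:lp}. Put $y_e=x_e$ on short edges of $K$ and $y_e=-x_e$ on long edges, and let $Y(\bx)=\sum_ey_e$. In this way $\bx$ determines $\sigma$, $\bz$, $t$ and $c$. The condition $\sigma_\Delta\ge0$ is one of the triangle inequalities, which we call a \emph{face inequality}. For an idle pair with $\chi(u)\le\chi(v)$, define
\[
Z_{uv}(\bx)=\begin{cases}
x_{uh_1}+x_{vh_1}-x_{uv}&\text{if }\chi(v)\le1,\\
x_{uh_2}+x_{vh_2}-x_{uv}&\text{if }\chi(v)=2\text{ and }\chi(u)\ge1,\\
x_{uh_3}+x_{uv}-x_{vh_3}&\text{if }\chi(v)=2\text{ and }\chi(u)=0,
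\end{cases}
\]
and let
\[
Z(\bx)=(x_{oa}+x_{ob}-x_{ab})+(x_{oa'}+x_{ob}-x_{a'b})+\sum_{uv\text{ idle}}\frac{|\omega_{uv}|}{\omega}Z_{uv}(\bx).
\]
Every term of $Z$ is nonnegative when $\bx$ is feasible. We require the identity
\begin{equation}\label{eq:weights}
\sum_{uv}\omega_{uv}x_{uv}=\omega\bigl(Y(\bx)+Z(\bx)\bigr).
\end{equation}
The coefficients of light pairs already agree, and~\eqref{eq:weights} prescribes all other weights.

These weights can be realized by edges. Let $M$ be the total size of the light cliques. For light $v$ and heavy $h$, the number $\omega_{vh}/s_v$ is an integer of absolute value at most $M+\omega\le s_h/q$. Join all nodes of $v$ to one common set of $\lambda_0s_h+\omega_{vh}/s_v$ nodes of $h$. Heavy pairs have weight $0$, except that $\omega_{ob}=2\omega$. For heavy $h$ preceding $h'$, join all nodes of $h$ to one common set of $\lambda_0s_{h'}$ nodes of $h'$, and then add $\omega_{hh'}$ \emph{extra} edges. This completes $G$.

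\begin{lemma}\label{lem:contract}
If $|\lambda-\lambda_0|\le1/(2q)$, every optimal solution of~\eqref{eq:lp} on $G$ has distance zero within each of these cliques.
\end{lemma}
\begin{proof}
Take a feasible solution, and let $\delta_i$ be the average distance from node $i$ to the nodes of its clique, including itself. Independently for each clique, move all its nodes to a uniformly random member. The result is feasible. The sum of all distances between two different cliques keeps its expected value. The pairs inside a clique $C$ reduce the objective by $\frac12(1-\lambda)|C|\sum_{i\in C}\delta_i\ge\frac{|C|}{4q}\sum_{i\in C}\delta_i$.

It remains to consider edges between cliques that are only partly joined. Suppose an earlier clique $S$ is completely joined to a subset $C'$ of a heavy clique $C$. By the triangle inequality, the expected total length of these edges grows by at most $|S|\sum_{i\in C'}\delta_i$. An extra edge $ij$ grows by at most $\delta_i+\delta_j$. The increase charged to a node $i$ of a heavy clique $C$ is thus at most $(|C|/\Lambda+O(1))\delta_i$, and nothing is charged to light cliques. The expected objective strictly decreases unless every $\delta_i$ is zero.
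\end{proof}

We may therefore work with distances between points. Write $\lambda=\lambda_0+\omega\theta/(s_os_b)$. By~\eqref{eq:weights}, the objective of~\eqref{eq:lp} becomes $\lambda N+\omega\Psi_\theta(\bx)$, where
\[
\Psi_\theta(\bx)=Y(\bx)+Z(\bx)-\theta\bigl(x_{ob}+J(\bx)\bigr),\qquad J(\bx)=\sum_{uv\ne ob}\frac{s_us_v}{s_os_b}\,x_{uv}.
\]
Every pair other than $ob$ contains a point preceding $b$, so the coefficients of $J$ sum to at most $2/\Lambda\le\beta$. We consider $0\le\theta\le\theta_1$, where $\theta_1=120\alpha/\tau$.

\subsection{Feasible Solutions with Prescribed Inputs}
\begin{lemma}\label{lem:test}
For all $t,c\in[0,\tau]$, there is a feasible $\bx^{t,c}$ such that
\begin{equation}\label{eq:ub}
\Psi_\theta(\bx^{t,c})\le F(t,c)-\theta t/2\qquad\text{for all }\theta\ge0 .
\end{equation}
At $\bx^{0,0}$, every constraint that contains a main pair outside $T_0$ is a face inequality or has slack at least $\kappa$.
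\end{lemma}
\begin{proof}
\emph{Step 1: Main pairs.} Give a short edge $e$ length $1/3+\kappa\phi_e$, and a long edge length $2/3+\kappa\phi_e$. Direct the edges of $K$ from color $i$ to color $i+1\bmod3$. Then $y_e$ is the increase of $\chi/3+\kappa\phi$ along $e$. Faces and hexagons are directed cycles, so $\sigma=0$ and $\bz=0$.

Apply Lemma~\ref{lem:update}(b) to change $\bz$ to the correct evaluation on $(t,c)$. In $T_0$ this gives $W_0=0$ and $B_0=t$, and we put all of $B_0$ on the marked face. The face inequalities hold, and $Y=F(t,c)$ by~\eqref{eq:Y}. Every row has $\rho_i\le4\tau$. At levels at least $k$, both $\rho_i$ and $|z_j|$ are $O(D^{-k})$. Each main pair is therefore within $9k^2\kappa+8\tau<0.02$ of its nominal length, $1/3$ or $2/3$. By Lemma~\ref{lem:fold}, the two short sides of a false triangle together exceed its long side by at least $4\kappa-O(D^{-k})\ge\kappa$.

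\emph{Step 2: Other pairs not containing $o$.} Give distance $1/2$ to all other pairs of vertices of $K'$, and to all pairs of hubs. The distances from a hub to vertices of colors $0,1,2$ are
\[
h_1:\ (\tfrac14,\tfrac14,\tfrac12),\qquad h_2:\ (\tfrac12,\tfrac14,\tfrac14),\qquad h_3:\ (\tfrac14,\tfrac12,\tfrac34).
\]
Every $Z_{uv}$ vanishes. Triangles with two or three hubs are valid. A triangle with one hub allows the opposite side to lie anywhere in $[0,1/2]$ if its ends have equal colors, in $[1/4,1/2]$ if the colors are $\{0,1\}$ or $\{1,2\}$, and in $[1/2,3/4]$ if they are $\{0,2\}$. A triangle inequality without hubs has nominal slack at least $1/6$, unless it compares two short sides with a long side, and those were treated in Step~1.

Thus all constraints so far hold. Those containing a main pair have slack at least $1/20$, apart from the face inequalities and their counterparts in false triangles.

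\emph{Step 3: The point $o$.} With displacement $\delta=t/2$, set
\begin{equation}\label{eq:place}
x_{ob}=\delta,\qquad x_{ov}=x_{bv}-\delta\ \text{ for }v\in\{a,a'\},\qquad x_{ov}=x_{bv}+\delta\ \text{ for all other }v.
\end{equation}
These distances lie in $[0,1]$, and all triangles containing both $o$ and $b$ are valid. Compare any other triangle $\{o,v,w\}$ with $\{b,v,w\}$. If $v,w\notin\{a,a'\}$, two sides grow by the same amount, which preserves validity. Otherwise $\{b,v,w\}$ contains a main pair, and each slack falls by at most $2\delta<1/20$. No false triangle contains $b$, so only face inequalities need checking. In a face, both sides at $b$ are short. The slack therefore falls only in the marked face, where it goes from $t$ to $0$.

We have $Z=0$, $x_{ob}=t/2$ and $J\ge0$, which gives~\eqref{eq:ub}. At $\bx^{0,0}$, the point $o$ coincides with $b$. All edges and faces at $b$ lie in $T_0$, so the claim about slack follows from Steps~1 and~2.
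\end{proof}

\subsection{The Resolution Parameter Sweeps the Input}
Let $\bx$ be feasible. Its inputs satisfy $|t|,|c|\le4$, since a hexagon has four short and two long edges. By~\eqref{eq:F}, $|F(t,c)|\le14\alpha$. Adding the slack of the marked face to the first two terms of $Z$ gives $x_{oa}+x_{oa'}-x_{aa'}+2x_{ob}$. Hence
\begin{equation}\label{eq:tripod}
2x_{ob}\le B_0+Z=t+W_0+Z.
\end{equation}
By~\eqref{eq:Y} and Lemma~\ref{lem:sharp}, $Y\ge F(t,c)+W_0$. Since $\theta_1\le2$, we obtain
\begin{equation}\label{eq:lb}
\Psi_\theta(\bx)\ge F(t,c)-\theta t/2-\theta\beta\qquad\text{for }0\le\theta\le\theta_1 .
\end{equation}

\begin{lemma}\label{lem:sweep}
Consider a path given by Lemma~\ref{lem:path} for the interval $0\le\theta\le\theta_1$. For every $r\in[3/4,1]$, the path has a first point with $|t|=r\gamma c$, and $c>0$ there. These points occur in increasing order of $r$.
\end{lemma}
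\begin{proof}
Apply~\eqref{eq:ub} to $\bx^{0,\tau}$ and $\bx^{\tau,0}$, and use~\eqref{eq:F} and~\eqref{eq:lb}. The inputs of any solution optimal at $\theta$ satisfy
\begin{equation}\label{eq:compare}
F(t,c)-\theta t/2-\theta\beta\le\min\{-0.9\alpha\gamma\tau,\ 2.2\alpha\tau-\theta\tau/2\}.
\end{equation}
At $\theta=0$ this gives $F<0$. By~\eqref{eq:F}, $1.8|t|<\gamma c+0.1\gamma|c|$, so $c>0$ and $|t|<\frac34\gamma c$. At $\theta=\theta_1$ it gives
\[
t\ge\tau-2\beta-30\alpha/\theta_1>\tau/2>\gamma|c|.
\]
Moreover, $(t,c)=(0,0)$ never occurs. If it did, the left side of~\eqref{eq:compare} would be $-\theta\beta$. This exceeds the first term of the minimum when $\theta\le10\alpha$, and the second when $\theta>10\alpha$.

Thus $|t|-r\gamma c$ changes continuously from negative to positive along the path, and $c>0$ at each of its zeros. At such a zero, $|t|-r'\gamma c$ is already positive for every $r'<r$.
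\end{proof}

\subsection{Optimal Solutions Evaluate the Circuit}
An optimal solution may be far from the solutions of Lemma~\ref{lem:test}, and false triangles may be tight in it. The next lemma shows that little can be gained by violating such constraints.

\begin{lemma}\label{lem:mix}
Let $\bx$ be optimal for some $\theta\in[0,\theta_1]$. Let $\bx'$ satisfy all constraints whose slack at $\bx^{0,0}$ is less than $\kappa$. Then
\[
\Psi_0(\bx)-\Psi_0(\bx')\le O(\alpha/\kappa)\,\|\bx'-\bx\|_\infty .
\]
\end{lemma}
\begin{proof}
Let $\delta=\|\bx'-\bx\|_\infty$ and $\rho=3\delta/\kappa$. The vector $\bx'$ violates no constraint by more than $3\delta$, so $(\bx'+\rho\bx^{0,0})/(1+\rho)$ is feasible. By optimality of $\bx$, followed by~\eqref{eq:ub} and~\eqref{eq:lb},
\[
\Psi_\theta(\bx)-\Psi_\theta(\bx')\le\rho\bigl(\Psi_\theta(\bx^{0,0})-\Psi_\theta(\bx)\bigr)\le\rho\,(14\alpha+3\theta_1).
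\]
Replacing $\Psi_\theta$ by $\Psi_0$ changes the left side by at most $2\theta_1\delta$, and $\theta_1=O(\alpha)$.
\end{proof}

\begin{lemma}\label{lem:exact}
Every solution that is optimal for some $\theta\in[0,\theta_1]$ has $\bz=\bz^\circ$.
\end{lemma}
\begin{proof}
Let $\bx$ be such a solution, and let $\Gamma=\|\bz-\bz^\circ\|_1$. Obtain $\bx'$ by applying Lemma~\ref{lem:update}(b) with $\bz'=\bz^\circ$, leaving all non-main pairs alone. The inputs do not change, so no edge of $T_0$ changes, and neither does $Z$. All face inequalities hold at $\bx'$. By Lemma~\ref{lem:test}, every other constraint containing a changed pair has slack at least $\kappa$ at $\bx^{0,0}$. Thus Lemma~\ref{lem:mix} applies.

The entries of $A$ are bounded, so $\|\bx'-\bx\|_\infty=O(\Gamma)$. By~\eqref{eq:Y} and Lemma~\ref{lem:sharp}, $Y$ has decreased by at least $\Gamma/2$. Hence $\Gamma/2\le O(\alpha/\kappa)\Gamma$. Since $\alpha/\kappa\to0$ as $k$ grows, $\Gamma=0$.
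\end{proof}

\subsection{Establishing the $2^{\Omega(n^2)}$ Lower Bound}
\begin{theorem}\label{thm:main}
Fix a rational $\lambda_0\in(0,1)$. For every sufficiently large $n$, there is an unweighted graph with at most $n$ nodes for which $\lp$ has $2^{\Omega(n^2)}$ breakpoints in $[\lambda_0,\lambda_0+2^{-\Omega(n)}]$.
\end{theorem}
\begin{proof}
Take $G$ with $k=\Theta(n)$, and a path given by Lemma~\ref{lem:path} for $0\le\theta\le\theta_1$. The corresponding interval of $\lambda$ has length $2^{-\Omega(n)}$. Let $m=L-k-1$. By induction on $m\ge1$, applying $r\mapsto|2r-1|$ a total of $m$ times sends $j/2^m\in[0,1]$ to $1$ if $j$ is even, and to $0$ if $j$ is odd.

By Lemma~\ref{lem:sweep}, the path visits, in order, points with $c>0$ and $r_k=j/2^m$, for $j=3\cdot2^{m-2},\dots,2^m$. By Lemmas~\ref{lem:exact} and~\ref{lem:circuit}, the quantity $g_L-f_L$ alternates strictly in sign at these points. It is a linear function of $\bx$, so it is monotone on each segment. The path therefore has at least $2^{m-2}=2^{k^2-k-4}$ segments, and $\lp$ has at least that many breakpoints.
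\end{proof}

\begin{corollary}\label{cor:eps}
On these graphs, for $\eps=2^{-3n^2}$, every family containing a $(1+\eps)$-approximate LP solution for each $\lambda$ has $2^{\Omega(n^2)}=(1/\eps)^{\Omega(1)}$ members.
\end{corollary}
\begin{proof}
By the description of the pieces in the proof of Theorem~\ref{thm:upper}, distinct slopes differ by at least $3^{-N}$, and breakpoints have denominators at most $N3^N$. Each piece thus has length at least $N^{-2}9^{-N}$. Draw the chord of $\lp$ joining the midpoints of two pieces. At a breakpoint between them, $\lp$ exceeds this chord by at least $\frac14N^{-2}27^{-N}$, which is more than $\eps N$ for large $n$. The cost of a feasible solution is an affine function of $\lambda$ lying above $\lp$, and $\lp\le N$. So no solution is a $(1+\eps)$-approximation at both midpoints.
\end{proof}

\section{Hardness of Testing Stability}\label{sec:hard}
The signs of the quantities $Q_i$ run through all binary strings as the input is swept. We use them as a truth assignment, and add a second pair like $ob$ to report the result.

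\begin{theorem}\label{thm:hard}
The following problem is NP-complete. Given an unweighted graph, nodes $i$ and $j$, and a closed interval $I\subset(0,1)$ with rational endpoints, decide whether for some $\lambda\in I$ an optimal solution of~\eqref{eq:lp} has $x_{ij}>0$.
\end{theorem}
\begin{proof}
If a suitable $\lambda$ exists, it can be taken to be a breakpoint or an endpoint of $I$. It then has polynomial bit length, and can be checked by maximizing $x_{ij}$ over the optimal face. So the problem is in NP. For hardness, take a 3-CNF formula with $m$ variables, and let $k$ be its length plus a large constant.

\emph{Step 1: Extending the circuit.} Represent the literals by $\pm Q_i$, for $k+3\le i\le k+m+2$. The two gates $v=-f_i/D$ and $-(g_i/D^2+v/D)$ compute $-Q_i/D^2$. Gates $-v/D$ and $-\max(v,v')/D$ compute negations, maxima and minima, up to positive rescaling of their arguments. Trees of negations provide copies, so each variable needs to feed at most four new gates. With linearly many gates we obtain a variable $v_*$ that is positive exactly when each clause has a positive literal value. The last gate is $z_*=-\max(0,v_*/D)$. Let its zero form give the row $(A\bz)_*=2z_*$, and use the multiplier $D^2$ for the other new rows.

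Put $\zeta=|z_*^\circ|$. If the formula is unsatisfiable, then $\zeta=0$ for all inputs. If it is satisfiable, there is an $r\in[3/4,1]$ such that $\zeta>0$ whenever $c>0$ and $r_k=r$. Indeed, $r_{k+2}$ covers $[0,1]$ as $r_k$ covers $[3/4,1]$. The map $r\mapsto|2r-1|$ sends both $(0,1/2)$ and $(1/2,1)$ onto $(0,1)$, so every strict sign pattern occurs.

The extended circuit is contracting, so Lemma~\ref{lem:sharp} still holds. Contraction also bounds the total absolute value of the new gates, in the correct evaluation, by
\[
\tfrac13\sum_{i\ge k+3}(|f_i|+|g_i|)\le\tfrac13\sum_{i\ge k+3}m_i\le0.001\,m_k/D,
\]
with $m_i$ as in the proof of Lemma~\ref{lem:circuit}. Consequently both $F$ and $F-\zeta/8$ satisfy~\eqref{eq:F}.

\emph{Step 2: The graph.} Build $K$ as before. Polynomial size is enough here, so we do not fold: take $K'=K$ and $\phi=0$, leaving no false triangles. In the torus $T_*$, mark a black face $\{a_*,b_*,a_*'\}$ of inner vertices, with $\chi(b_*)=1$. Add a point $o_*$, and let the heavy points be $h_1,h_2,h_3,b_*,o_*,b,o$, in this order. Define
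\[
Z_*=(x_{o_*a_*}+x_{o_*b_*}-x_{a_*b_*})+(x_{o_*a_*'}+x_{o_*b_*}-x_{a_*'b_*}).
\]
Replace $Y+Z$ by $Y+Z+Z_*-x_{o_*b_*}/8$, both in~\eqref{eq:weights} and in $\Psi_\theta$. Take $p=2$ and $q=4$, so that $\omega=32$ and $\omega_{o_*b_*}=60$ is an integer. The construction of $G$ and Lemma~\ref{lem:contract} apply unchanged. Lemma~\ref{lem:test} holds with $o_*$ placed at $b_*$, where the new terms vanish.

For feasible $\bx$, let $\Gamma=\|\bz-\bz^\circ\|_1+\mu_*+Z_*$. As in~\eqref{eq:tripod}, $2x_{o_*b_*}\le B_*+Z_*\le\mu_*+2|z_*|+Z_*$. Hence
\begin{equation}\label{eq:out}
x_{o_*b_*}\le\zeta+\Gamma .
\end{equation}
By~\eqref{eq:Y} and Lemma~\ref{lem:sharp}, $Y+Z_*\ge F+W_0+\Gamma/2$. So~\eqref{eq:lb} holds with $F-\zeta/8$ in place of $F$. The proofs of Lemmas~\ref{lem:sweep} and~\ref{lem:mix} use $F$ only through~\eqref{eq:F}, and both lemmas remain valid.

\emph{Step 3: Reading the output.} Let $\bx$ be optimal for some $\theta\in[0,\theta_1]$. We claim that $x_{o_*b_*}>0$ exactly when $\zeta>0$. Form $\bx'$ by changing $\bz$ to $\bz^\circ$ as in Lemma~\ref{lem:exact}, with one exception. In $T_*$, use Lemma~\ref{lem:update}(a) to give slack $2\zeta$ to the marked face and slack $0$ to every other face. Then place $o_*$ relative to $a_*,b_*,a_*'$ by rule~\eqref{eq:place}, with displacement $\zeta$. We have $W_*+B_*=2\mu_*+2|z_*|$ and $|x_{o_*v}-x_{b_*v}|\le x_{o_*b_*}$. Together with~\eqref{eq:out}, these give $\|\bx'-\bx\|_\infty=O(\Gamma+\zeta)$.

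Consider a constraint with slack less than $\kappa$ at $\bx^{0,0}$. If it avoids $o_*$, it holds at $\bx'$ as in Lemma~\ref{lem:exact}. If it contains both $o_*$ and $b_*$, it follows from $|x'_{o_*v}-x'_{b_*v}|=x'_{o_*b_*}$. Otherwise it is an inequality on a triangle $\{o_*,v,w\}$, and its counterpart on $\{b_*,v,w\}$ holds at $\bx'$. Either $v,w\notin\{a_*,a_*'\}$, or this counterpart is a face inequality. In both cases Step~3 of Lemma~\ref{lem:test} shows that the inequality holds for $o_*$ too. Lemma~\ref{lem:mix} now gives
\[
\frac\Gamma2+\frac{\zeta-x_{o_*b_*}}8\le\Psi_0(\bx)-\Psi_0(\bx')\le O(\alpha/\kappa)(\Gamma+\zeta).
\]
If $\zeta=0$, this and~\eqref{eq:out} force $\Gamma=0$, and hence $x_{o_*b_*}=0$. If $x_{o_*b_*}=0$, it forces $\zeta=0$. This proves the claim.

Take $i$ and $j$ in the cliques of $o_*$ and $b_*$, and let $I$ correspond to $0\le\theta\le\theta_1$. The instance can be built in polynomial time. By the claim, Step~1 and Lemma~\ref{lem:sweep}, the answer is yes exactly when the formula is satisfiable.
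\end{proof}

\section{Related Work}
We discuss earlier results on clustering relaxations and parametric complexity, and then the sources of our techniques.

\paragraph*{Clustering Relaxations}
Charikar et al.~\cite{cgw} rounded the triangle inequality relaxation for Correlation Clustering, Agarwal and Kempe~\cite{ak} applied it to modularity, and Veldt et al.~\cite{vgw} to LambdaCC. Nowozin and Jegelka~\cite{nj} used ranges of optimality in clustering relaxations to measure stability, and computed whole solution paths. The closest work is that of Gan et al.~\cite{gan}. Their lower bound for the relaxation is $\Omega(\log n)$ and concerns constant-factor approximation.

\paragraph*{Parametric Programs and Regularization Paths}
Exponential lower bounds are known for general parametric LPs~\cite{murty}, for weighted parametric network problems~\cite{carstensen}, and for the regularization paths of support vector machines~\cite{gjm} and the Lasso~\cite{my}. All of these constructions choose numerical data. In the other direction, small integer costs give polynomially many breakpoints over $0/1$ polytopes~\cite{carstensen}, and Michini and Wang~\cite{mw} recently extended such bounds to lattice polytopes. Theorem~\ref{thm:main} shows how far this can fail without integral vertices. Avis~\cite{avis} showed that the metric cone has $2^{\Omega(n^2)}$ extreme rays, but such a count does not say how many solutions a single parametric objective visits.

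\paragraph*{Sources of the Techniques}
Iterating a tent map is a standard way to produce many linear pieces; see, for example, Telgarsky~\cite{telgarsky}. Hrube\v{s} and Yehudayoff~\cite{hy} relate shadows of polytopes to monotone circuits. Evaluating circuits by linear programming goes back to Dobkin et al.~\cite{dlr}, and Pr\r{u}\v{s}a and Werner~\cite{pw} encode arbitrary LPs in several combinatorial relaxations. Glued tori with black and white faces come from Holyer's work on triangle decompositions~\cite{holyer}. Punctured surfaces encode linear equations in the work of Newman~\cite{newman} and Ding et al.~\cite{ding}. Newman also compresses a complex with $\Theta(n^2)$ faces onto $O(n)$ vertices by identification. In his setting only the chosen faces matter, whereas~\eqref{eq:lp} constrains every triple. Lemma~\ref{lem:fold} handles this with a layout along arithmetic progressions, as in Ruzsa and Szemer\'edi~\cite{rs}, and a use of strict convexity in the spirit of Behrend~\cite{behrend}.

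\section{Discussion and Future Work}
Relaxing the clustering problem makes each resolution tractable, but raises the worst-case number of regimes from at most $|E|$ to $2^{\Theta(n^2)}$. Some form of approximation, such as that of Gan et al., is therefore necessary for listing LP solutions for all parameter regimes in polynomial time.

Our graphs are dense, the hidden constants are very large, and the breakpoints we exhibit are exponentially close together. The results do not predict behavior on real networks. We leave open the worst-case number of breakpoints on bounded-degree graphs, and the typical number in random graph models.

\begin{thebibliography}{99}\small
\bibitem{ak} G.~Agarwal and D.~Kempe. Modularity-maximizing graph communities via mathematical programming. \emph{Eur. Phys. J. B} 66, 2008.
\bibitem{avis} D.~Avis. On the extreme rays of the metric cone. \emph{Canad. J. Math.} 32, 1980.
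\bibitem{bbc} N.~Bansal, A.~Blum and S.~Chawla. Correlation clustering. \emph{Machine Learning} 56, 2004.
\bibitem{behrend} F.~A.~Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32, 1946.
\bibitem{carstensen} P.~J.~Carstensen. Complexity of some parametric integer and network programming problems. \emph{Math. Programming} 26, 1983.
\bibitem{cgw} M.~Charikar, V.~Guruswami and A.~Wirth. Clustering with qualitative information. \emph{J. Comput. Syst. Sci.} 71, 2005.
\bibitem{ding} M.~Ding, R.~Kyng, M.~Probst Gutenberg and P.~Zhang. Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets. \emph{ICALP}, 2022.
\bibitem{dlr} D.~Dobkin, R.~J.~Lipton and S.~Reiss. Linear programming is log-space hard for P. \emph{Inform. Process. Lett.} 8, 1979.
\bibitem{gan} J.~Gan, D.~F.~Gleich, N.~Veldt, A.~Wirth and X.~Zhang. Graph clustering in all parameter regimes. arXiv:1910.06435, 2019. Conference version in \emph{MFCS}, 2020.
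\bibitem{gjm} B.~G\"artner, M.~Jaggi and C.~Maria. An exponential lower bound on the complexity of regularization paths. \emph{J. Comput. Geom.} 3, 2012.
\bibitem{holyer} I.~Holyer. The NP-completeness of some edge-partition problems. \emph{SIAM J. Comput.} 10, 1981.
\bibitem{hy} P.~Hrube\v{s} and A.~Yehudayoff. Shadows of Newton polytopes. \emph{CCC}, 2021.
\bibitem{my} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. \emph{ICML}, 2012.
\bibitem{mw} C.~Michini and Y.~Wang. Polyhedral structures for parametric linear programs. arXiv:2612.23316, 2026.
\bibitem{murty} K.~G.~Murty. Computational complexity of parametric linear programming. \emph{Math. Programming} 19, 1980.
\bibitem{newman} A.~Newman. Small simplicial complexes with prescribed torsion in homology. arXiv:1707.09271, 2017.
\bibitem{nj} S.~Nowozin and S.~Jegelka. Solution stability in linear programming relaxations: graph partitioning and unsupervised learning. \emph{ICML}, 2009.
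\bibitem{pw} D.~Pr\r{u}\v{s}a and T.~Werner. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{rs} I.~Z.~Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai} 18, 1978.
\bibitem{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{traag} V.~A.~Traag, P.~Van Dooren and Y.~Nesterov. Narrow scope for resolution-limit-free community detection. \emph{Phys. Rev. E} 84, 2011.
\bibitem{vgw} N.~Veldt, D.~F.~Gleich and A.~Wirth. A correlation clustering framework for community detection. \emph{WWW}, 2018.
\end{thebibliography}

\appendix
\section{Regular Graphs, LambdaCC and Modularity}\label{app}
The LambdaCC relaxation differs from~\eqref{eq:lp} by the additive term $\lambda|E|$, so it has the same breakpoints and optimal solutions. The modularity relaxation at resolution $\varrho>0$ is equivalent to~\eqref{eq:lp} with $\lambda$ replaced, for the pair $ij$, by $\varrho\deg(i)\deg(j)/(2|E|)$. The count of intercepts in Theorem~\ref{thm:upper} applies to it unchanged. On a $d$-regular graph it is exactly~\eqref{eq:lp} with $\lambda=\varrho d/n$. The following theorem therefore shows that its worst-case number of breakpoints is also $2^{\Theta(n^2)}$.

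\begin{theorem}\label{thm:regular}
The graphs in Theorem~\ref{thm:main} can be taken to be connected and regular.
\end{theorem}
\begin{proof}
Let $G$ have $n$ nodes, and put $d=8qn-1$. Take two copies of $G$ and $2q$ new cliques $C_1,\dots,C_{2q}$, each with $d+1$ nodes. For each node $v$ of $G$, write $d-\deg(v)=\sum_ik_{v,i}$ with integers $1\le k_{v,i}\le4n$. The edges of $C_i$ split into $d\ge n$ perfect matchings, and we assign a different one to each $v$. Choose $k_{v,i}$ edges from this matching. Delete each chosen edge, join one of its ends to the first copy of $v$, and join the other end to the second copy. The resulting graph $G'$ is simple, connected and $d$-regular, and has $O(n)$ nodes. Each node of $C_i$ meets at most $n$ deleted edges and at most $n$ new edges.

Let $|\lambda-\lambda_0|\le1/(2q)$. As in Lemma~\ref{lem:contract}, move all nodes of each $C_i$ to a random member. A deleted edge $uv$ has length at most $\delta_u+\delta_v$. So the pairs inside $C_i$ reduce the objective by at least
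\[
\Bigl(\tfrac12(1-\lambda)(d+1)-n\Bigr)\sum_{u\in C_i}\delta_u\ge n\sum_{u\in C_i}\delta_u,
\]
while the new edges increase it by at most $n\sum_{u\in C_i}\delta_u$ in expectation. Some optimal solution therefore collapses each $C_i$ to a point.

After this collapse, the distance from a copy of $v$ to $C_i$ has coefficient $k_{v,i}-\lambda(d+1)\le0$. Distances between different $C_i$, or between the two copies of $G$, have negative coefficients. Setting all these distances to $1$ is feasible and does not increase the objective. What remains is two independent copies of the LP for $G$. Thus $\lp_{G'}-2\,\lp_G$ is affine on this interval, and the two graphs have the same breakpoints in its interior.
\end{proof}

\end{document}
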